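Claude

*Autonomous unpublished manuscript*

Research Article

# Order-Optimal Lower Bound on Second Projections for Lipschitz Variational Inequalities with the Minty Property and an Error Bound

A double projection algorithm computes the natural residual with a fixed parameter $\mu$ and then projects a second time. We determine how many second projections are needed when the mapping is $L$-Lipschitz, every solution is a Minty solution, and a global error bound holds with a sufficiently large constant $c$. We allow any randomized black-box algorithm, and give it subexponentially many values of the mapping and of all residuals with parameter at least $\mu$. For $\mu L\le1$, a known method needs no second projection. For every $\mu L>1$, we prove that in high dimension relative accuracy $\varepsilon$ takes $\Theta(c^2\log(1/\varepsilon))$ of them, with constants depending only on $\mu L$. Thus the step size $1/L$ is an exact threshold, and above it no choice of direction, hyperplane or line search improves this order. For monotone mappings there is no such threshold.

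## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R^n$. The variational inequality $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

We write $\mathrm{SOL}$ for its solution set, $\Pi_C$ for the Euclidean projection, and $r_\nu(x)=x-\Pi_C(x-\nu f(x))$ for the natural residual. Fix $\mu,L>0$. We study solvable problems in which $f$ is $L$-Lipschitz on $\mathbb R^n$ and has the Minty property

$$\langle f(y),y-x^*\rangle\ge0,\quad\forall y\in C,\ x^*\in\mathrm{SOL}.\tag{2}$$

For $c\ge1$, let $\mathcal P(c)$ be the class of such problems that also satisfy the error bound

$$\operatorname{dist}(x,\mathrm{SOL})\le c\|r_\mu(x)\|,\quad\forall x\in\mathbb R^n.\tag{3}$$

Methods such as those of Solodov and Tseng [1] and Tseng [2] project once per iteration, but the parameter of the residual must be adapted to $L$. The double projection methods of Iusem and Svaiter [3], Solodov and Svaiter [4], and He [5] need no relation between $\mu$ and $L$, at the price of a second projection. Zheng [6] placed their directions in one family.

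**Algorithm 1** (see [6]). Take $x^0\in C$, $\sigma\in(0,1/\mu)$, $\gamma\in(0,1)$, $\omega\ge\alpha\ge0$ with $\omega>0$, and $\beta\ge0$. Repeat the following for $k=0,1,\dots$.

*Step 1.* Compute $r^k=r_\mu(x^k)$, and stop if it vanishes.

*Step 2.* Find the largest $\eta_k\in\{1,\gamma,\gamma^2,\dots\}$ for which $y^k=x^k-\eta_kr^k$ satisfies $\langle f(x^k)-f(y^k),r^k\rangle\le\sigma\|r^k\|^2$.

*Step 3.* Put $x^{k+1}=\Pi_{C\cap H_k}(x^k)$, where

$$H_k=\{v:\langle\alpha\eta_kr^k+\beta f(x^k)+\omega\mu f(y^k),\,x^k-v\rangle\ge\omega\eta_k(1-\mu\sigma)\|r^k\|^2\}.\tag{4}$$

For a variant involving a nonexpansive mapping, [6, Theorem 13] gives the rate $O(k^{-1/2})$ under (2), Lipschitz continuity and a local error bound. That paper ends by asking how the direction should be chosen and whether other combinations of residuals and values of $f$ are possible. To bound what any such choice can achieve, we use the following model.

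**Definition 2.** An *algorithm* receives $n,\mu,L,c$ and $x^0\in C$. It learns about $(C,f)$ only through queries of two kinds.

- A *residual query* names any $x\in\mathbb R^n$ and any $\nu\ge\mu$. It returns $f(x)$ and $r_\nu(x)$.
- A *second projection* names any $x\in\mathbb R^n$ and any nonempty closed convex set $H$, possibly $\mathbb R^n$. It returns $\Pi_{C\cap H}(x)$, or reports that $C\cap H=\emptyset$.

Computation, memory and randomization are unrestricted. The output is a point $\hat x\in\mathbb R^n$.

Algorithm 1 makes one second projection per iteration, whatever direction, cut and line search along $r^k$ are substituted in it. So does the method of Ye and He [7], which keeps all earlier half-spaces.

Our main result, Theorem 15, is the following. Let $\mu L>1$ and $c\ge A$, where $A$ depends only on $\mu L$. In dimension $n\ge A(k+c^2)\log((k+c^2)N)$, every algorithm with $N$ residual queries and $k$ second projections has, on some problem of $\mathcal P(c)$ and with probability at least $3/4$, relative error at least $\frac12\exp(-Ak/c^2)$. A known iteration with $N=2k$ attains this rate up to the constants. Hence even exponentially many residual queries, at a sufficiently small exponential rate, save only a constant factor in second projections. When $\mu L\le1$, the same iteration needs none.

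Linear convergence under error bounds is classical [8, 9], and the iteration just mentioned is due to Pethick et al. [10]. Sharp parameter ranges are known for particular schemes [10, 11], whereas our threshold holds for all algorithms in the model. Guille-Escuret et al. [12] prove a lower bound with a squared condition number under a restricted secant inequality. It counts gradient evaluations, which are essentially free here. Anagnostides et al. [13] solve Lipschitz problems with a Minty solution in polynomial time, given a separation oracle for $C$. Our bound shows that $f$ and its long-step residuals cannot replace that oracle. We know of no earlier bound on the number of projections needed when these residuals are supplied.

Section 2 collects the tools, and Section 3 gives the upper bounds. Section 4 constructs the hard problems, Section 5 proves the lower bound, and Section 6 concludes.

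## 2. Preliminaries

We write $t_+=\max\{t,0\}$. Recall that $p=\Pi_C(x)$ if and only if $p\in C$ and $p$ maximizes $\langle x-p,\cdot\rangle$ on $C$. For $x\in C$, the function $\nu\mapsto\|r_\nu(x)\|/\nu$ is nonincreasing [14, Lemma 1]. Replacing $f$ by $\mu f$ and $L$ by $\mu L$, we may assume $\mu=1$ whenever convenient.

**Lemma 3.** *Let $F$ be $2$-Lipschitz on $\mathbb R^n$, $x^*\in C$ and $\kappa>0$. If $\langle F(p),p-x^*\rangle\ge\kappa\|p-x^*\|^2$ for all $p\in C$, then*

$$\|x-x^*\|\le(1+3/\kappa)\|x-\Pi_C(x-F(x))\|,\quad\forall x\in\mathbb R^n.\tag{5}$$

*Proof.* For $p=\Pi_C(x-F(x))$ we have

$$\kappa\|p-x^*\|^2\le\langle F(p)+x-F(x)-p,\,p-x^*\rangle\le3\|x-p\|\|p-x^*\|.$$

The triangle inequality gives (5). $\square$

Let $\Delta$ be the set of nonnegative sequences $(p_1,p_2,\dots)$ supported in two consecutive indices. Lin and Sternfeld [15] used a set of this kind to construct Lipschitz maps without approximate fixed points. We need an explicit version that controls supports.

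**Lemma 4.** *There is a map $M:\Delta\to\Delta$, $80$-Lipschitz for $\|\cdot\|_1$, such that $\|M(p)\|_1\le1$ and $\|M(p)-p\|_1\ge1/8$. If $q\ge0$ and $p_i=0$ for $i>q$, then $M(p)_i=0$ for $i>q+2$.*

*Proof.* Let $\Gamma$ be the piecewise linear path through the unit sequences $\Gamma(i)=e_i$, with $\Gamma(s)=e_1$ for $s\le1$. It is $2$-Lipschitz, and

$$\|\Gamma(s)-\Gamma(s')\|_1\ge\min\{|s-s'|,1\},\quad s,s'\ge1.\tag{6}$$

Indeed, this is clear for disjoint supports. If the supports share an index $i$, then $s-s'=\sum_{|j-i|\le1}(j-i)(\Gamma(s)-\Gamma(s'))_j$.

Write $p=\rho\Gamma(s)$ with $\rho=\|p\|_1$ and $s\ge1$. Put $\phi(s)=\min\{1,(s-2)_+\}$ and

$$M(p)=\begin{cases}(1-8\rho\phi(s))e_1,&0\le\rho\le1/8,\\(1-(2-8\rho)\phi(s))\Gamma(s-2),&1/8\le\rho\le1/4,\\\Gamma(s+16\rho-6),&1/4\le\rho\le1/2,\\\Gamma(s+2),&\rho\ge1/2.\end{cases}\tag{7}$$

The formulas agree where they overlap. At $\rho=1/8$ this holds because $\phi(s)=1$ or $\Gamma(s-2)=e_1$. The claims about the norm and the support are immediate.

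The map is $32$-Lipschitz in $\rho$. Changing $s$ to $s'$ changes it by at most $24\rho\min\{|s-s'|,1\}$. For $p'=\rho'\Gamma(s')$ we have $|\rho-\rho'|\le\|p-p'\|_1$ and $\rho\|\Gamma(s)-\Gamma(s')\|_1\le2\|p-p'\|_1$. By (6), the Lipschitz constant is at most $32+48$.

If $\rho\ge1/2$, then $p$ and $M(p)$ have disjoint supports. If $\rho\le1/2$ and either $\rho\ge1/4$ or $s\le2$, then $\|M(p)\|_1=1$. In both cases the displacement is at least $1/2$. Otherwise $\rho<1/4$ and $s>2$. The supports are again disjoint, so the displacement is at least $\rho+|1-8\rho|\ge1/8$. $\square$

## 3. The Single Projection Algorithms and Convergence Analysis

**Algorithm 5.** Take $x^0\in C$, $k\ge1$ and $\nu=\min\{\mu,1/L\}$.

*Step 1.* For $i=0,\dots,k-1$, compute

$$z^i=x^i-r_\nu(x^i),\quad d^i=r_\nu(x^i)-\nu f(x^i)+\nu f(z^i),\quad x^{i+1}=x^i-\tfrac12d^i.\tag{8}$$

*Step 2.* Output $\hat x=z^i$ for an index $i$ that minimizes $\|d^i\|$.

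**Remark 6.** This is the relaxed form of Tseng's method studied in [10], and the next estimate is essentially [10, Corollary 3.2]. If $\mu L\le1$, each iteration uses two residual queries and nothing else. If $\mu L>1$, it also uses one second projection, with $H=\mathbb R^n$.

**Theorem 7.** *If $f$ is $L$-Lipschitz, $\mathrm{SOL}\ne\emptyset$ and (2) holds, then Algorithm 5 gives*

$$\|r_\mu(\hat x)\|\le2\max\{1,\mu L\}\operatorname{dist}(x^0,\mathrm{SOL})/\sqrt k.\tag{9}$$

*On $\mathcal P(c)$, each run with $k=\lceil16c^2\max\{1,\mu L\}^2\rceil$ therefore at least halves the distance to $\mathrm{SOL}$.*

*Proof.* Let $x^*\in\mathrm{SOL}$. The projection inequality and (2) give $\langle d^i,z^i-x^*\rangle\ge0$. Since $\|d^i-r_\nu(x^i)\|\le\|r_\nu(x^i)\|$, we also have $\langle d^i,x^i-z^i\rangle\ge\|d^i\|^2/2$. Hence

$$\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-\|d^i\|^2/4.$$

Nonexpansiveness of $\Pi_C$ gives $\|r_\nu(z^i)\|\le\|d^i\|$, so $\|r_\mu(z^i)\|\le(\mu/\nu)\|d^i\|$. Summing over $i$ proves (9), and (3) gives the last claim. $\square$

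For monotone problems, residual queries suffice for every $\mu$. The proof combines regularization with the descent method for Fukushima's gap function [16, 17].

**Theorem 8.** *For problems of $\mathcal P(c)$ with $f$ monotone on $C$, a point of $C$ at distance at most $\frac12\operatorname{dist}(x^0,\mathrm{SOL})$ from $\mathrm{SOL}$ can be found without second projections. The number of residual queries depends only on $c$ and $\mu L$.*

*Proof.* Let $\mu=1$, $\Lambda=1+L$, $t=1/(4c(1+\Lambda))$ and $\eta=t/\Lambda^2$. Let $x^*$ be a solution nearest to $x^0$, and put $D=\|x^0-x^*\|$. For $z\in C$, set

$$\hat z=(1-t)z+tx^0,\qquad F(z)=f(\hat z)+t(z-x^0).$$

Then $F$ is $t$-strongly monotone and $\Lambda$-Lipschitz on $C$. Its residual

$$\tilde r=z-\Pi_C(z-F(z))=r_1(\hat z)+t(z-x^0)$$

costs one residual query. The gap function satisfies

$$G(z):=\max_{p\in C}\{\langle F(z),z-p\rangle-\tfrac12\|z-p\|^2\}=\tfrac12\|F(z)\|^2-\tfrac12\operatorname{dist}^2(z-F(z),C)\ge\tfrac12\|\tilde r\|^2.$$

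Put $z^+=z-\eta\tilde r\in C$ and $E=F(z^+)-F(z)$. Convexity of $\operatorname{dist}^2(\cdot,C)$ gives

$$G(z^+)\le G(z)-\eta\big(G(z)-\tfrac12\|\tilde r\|^2\big)+\langle\tilde r,E\rangle+\tfrac12\|E\|^2\le(1-\eta t)G(z),\tag{10}$$

where we used $\langle\tilde r,E\rangle\le-\eta t\|\tilde r\|^2$ and $\|E\|^2\le\eta t\|\tilde r\|^2$. Start this iteration at $z^0=x^0-r_1(x^0)$. By the projection inequality,

$$2G(z^0)\le\|F(z^0)-F(x^0)+r_1(x^0)\|^2\le(1+\Lambda)^4D^2.$$

For $p=z-\tilde r$, strong monotonicity, the projection inequality and (1) yield

$$t\|p-x^*\|\le\|F(p)-F(z)+\tilde r+f(x^*)-F(x^*)\|\le(1+\Lambda)\|\tilde r\|+t\Lambda D.$$

Since $r_1(\hat z)=(1-t)\tilde r-t(p-x^0)$, it follows that $\|r_1(\hat z)\|\le(2+\Lambda)\|\tilde r\|+D/(4c)$. By (10), this is at most $D/(2c)$ after a number of steps depending only on $c$ and $L$. Now apply (3) to $\hat z$. $\square$

## 4. The Hard Problems and Their Properties

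In this section $\mu=1<L$. The following constants depend only on $L$:

$$\ell=\min\{L,2\},\quad\epsilon_0=\frac{\ell-1}{2600},\quad\delta=\frac{\epsilon_0^2}{100},\quad h=\frac{2\cdot10^4}{\delta^2},\quad\tau=h^{-4},\quad\kappa=\frac{\delta^2}{8h^4}.\tag{11}$$

The problem will be a chain of blocks. In each block the solution lies in a hidden direction. Residual queries reveal that direction only if they find an approximate fixed point of a map $\Theta$, which is hard to do. A second projection can reveal it, but each block looks like a ball until the hidden direction of the preceding block is known.

We first construct $\Theta$. Hiding fixed points at the end of a long path is the idea of Hirsch et al. [18], adapted to the Euclidean norm by Rubinstein [19]. For a finitely supported nonnegative sequence $t$, put

$$R(t)_i=\Big(t_i-\max_{|j-i|\ge2}t_j\Big)_+.$$

The map $R$ takes values in $\Delta$ and is the identity on $\Delta$. Two of its values differ in at most four coordinates, so $\|R(t)-R(t')\|_1\le8\|t-t'\|_\infty$.

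Let $U$ be the closed unit ball of $\mathbb R^m$, and let $\zeta_1,\dots,\zeta_T$ be unit vectors. For $\xi\in U$, put $t_i(\xi)=(\langle\xi,\zeta_i\rangle-\tau)_+$ if $i\le T$ and $t_i(\xi)=0$ otherwise. Then

$$\Phi(\xi)=\sum_{i\le T}M(R(t(\xi)))_i\,\zeta_i\tag{12}$$

is a $640$-Lipschitz map from $U$ to $U$. For $u=(\xi,\xi_0)\in\mathbb R^m\times\mathbb R$, define

$$\bar\xi=\Pi_U(\xi/\epsilon_0),\quad\theta=\epsilon_0\big((1-\epsilon_0)\bar\xi+\epsilon_0\Phi(\bar\xi)\big),\quad\Theta(u)=\big(\theta,\sqrt{1-\|\theta\|^2}\big).\tag{13}$$

For $0\le q\le T-2$, let $\Theta_q$ be given by the same formulas with $t_i$ replaced by $0$ for $i>q$. By Lemma 4, $\Theta_q$ depends only on $\zeta_1,\dots,\zeta_{q+2}$.

**Lemma 9.** *The map $\Theta$ has the following properties.*

(1) *$\|\Theta(u)\|=1$, and $I-2\Theta$ is $\frac{1+\ell}2$-Lipschitz. In particular, $I-\Theta$ is $2$-Lipschitz.*

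(2) *Let $q\le T-2$. If $|\langle\zeta_i,\zeta_j\rangle|\le\tau$ for $i\ne j$ and $\langle\xi,\zeta_i\rangle\le\tau\|\xi\|$ for $i>q$, then $\Theta(u)=\Theta_q(u)$ and $\|u-\Theta(u)\|\ge\delta$.*

*Proof.* We have $\theta=\Pi_{\epsilon_0U}(\xi)+\epsilon_0^2(\Phi(\bar\xi)-\bar\xi)$, and the last term is $641\epsilon_0$-Lipschitz. Since $\|\theta\|\le\epsilon_0$, the last coordinate of $\Theta$ is $4\epsilon_0$-Lipschitz. The reflection $u\mapsto(\xi-2\Pi_{\epsilon_0U}(\xi),\xi_0)$ is nonexpansive. Thus $I-2\Theta$ is $(1+1290\epsilon_0)$-Lipschitz, which proves (1).

In (2), $t_i(\bar\xi)=0$ for $i>q$, so $\Theta(u)=\Theta_q(u)$. Put $p=R(t(\bar\xi))$. Then $M(p)$ is supported in $\{1,\dots,T\}$, and near orthogonality gives $\|t(\Phi(\bar\xi))-M(p)\|_\infty\le2\tau$. Therefore

$$\tfrac18\le\|p-M(p)\|_1=\|R(t(\bar\xi))-R(M(p))\|_1\le8\big(\|\bar\xi-\Phi(\bar\xi)\|+2\tau\big),$$

and so $\|\bar\xi-\Phi(\bar\xi)\|\ge1/100$. As $\theta\in\epsilon_0U$, we get $\|\xi-\theta\|\ge\|\Pi_{\epsilon_0U}(\xi)-\theta\|\ge\delta$. $\square$

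Write $v=(u,w)\in\mathbb R^{m+1}\times\mathbb R$ and $e_w=(0,1)$. Let $Q=\{v:\|u\|\le w\}$, which is a self-dual cone, and let $K=\{v\in Q:w=1\}$. For $\lambda\in[0,1]$, define

$$\bar v=(\bar u,\bar w)=v-\Pi_Q(v-2\lambda e_w),\qquad g_\lambda(v)=(\bar u-2\lambda\Theta(\bar u),\,\bar w).\tag{14}$$

**Lemma 10.** *The maps $g_\lambda$ have the following properties.*

(1) *$g_\lambda$ is $\frac{1+\ell}2$-Lipschitz, and $\|g_\lambda(v)-g_{\lambda'}(v)\|\le5|\lambda-\lambda'|$.*

(2) *$\|g_\lambda(v)\|\le\|v\|+5$ and $\langle g_\lambda(v),v\rangle\ge-5\lambda\|v\|$. If $v\in K$, then $\langle g_1(v),v\rangle=\|u-\Theta(u)\|^2$.*

(3) *For each $v$ and $\lambda$ there is $p\in K$ such that $\langle v-\nu g_\lambda(v),p\rangle\ge2\lambda$ for all $\nu\ge1$.*

*Proof.* The point $\bar v$ is $1$-Lipschitz in $v$ and $2$-Lipschitz in $\lambda$. Also $I-2\lambda\Theta=(1-\lambda)I+\lambda(I-2\Theta)$. With Lemma 9(1), this gives (1).

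By Moreau's decomposition, $g_0=\Pi_{-Q}$. Hence $\|g_0(v)\|\le\|v\|$ and $\langle g_0(v),v\rangle\ge0$, and the inequalities in (2) follow from (1). If $v\in K$ and $\lambda=1$, then $v-2e_w\in-Q$ and $\bar v=v$. So $\langle g_1(v),v\rangle=\|u\|^2-2\langle u,\Theta(u)\rangle+1$.

For (3), take $p=(\Theta(\bar u),1)$. Since $\bar v-2\lambda e_w\in-Q$, we have $\langle g_\lambda(v),p\rangle=\langle\bar v,p\rangle-2\lambda\le0$. Since $v-\bar v\in Q$,

$$\langle v-\nu g_\lambda(v),p\rangle\ge\langle v-g_\lambda(v),p\rangle=\langle v-\bar v,p\rangle+2\lambda\ge2\lambda.\qquad\square$$

We now define one block. Its points are $x=(v,y,z)\in X:=\mathbb R^{m+2}\times\mathbb R^m\times\mathbb R^m$. Let $B\subset X$ be the closed ball of radius $3$ about $0$. For unit vectors $a,b\in\mathbb R^m$, put

$$\begin{gathered}D_a=\operatorname{conv}\big(B\cup(K\times\{h^2a\}\times\{0\})\big),\\x^\circ=(0,(h^2-1)a,h^2b),\qquad D_{a,b}=\operatorname{conv}(D_a\cup\{x^\circ\}).\end{gathered}\tag{15}$$

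The function $\varphi_a(y)=(\langle y,a\rangle-\tau\|y\|)_+$ is $2$-Lipschitz. For a parameter $\chi\ge0$, define

$$\lambda=\min\Big\{1,\frac{\chi+\varphi_a(y)}h\Big\},\qquad\psi=\varphi_b(z)+(\delta-\|u-\Theta(u)\|)_+,\tag{16}$$

$$F_\chi(x)=\Big(g_\lambda(v)-\frac\lambda he_w,\ -\frac\lambda ha,\ -\frac\psi hb\Big).\tag{17}$$

Lemmas 9(1) and 10(1) give

$$\|F_\chi(x)-F_{\chi'}(x')\|\le\Big(\frac{1+\ell}2+\frac{16}h\Big)\|x-x'\|+\frac6h|\chi-\chi'|.\tag{18}$$

**Lemma 11.** *For $x\in D_{a,b}$ we have $\|x-x^\circ\|\le2h^2$ and*

$$\langle F_\chi(x),x-x^\circ\rangle\ge\kappa\min\{1,\chi/h\}\|x-x^\circ\|^2.\tag{19}$$

*Proof.* Write $x$ as a convex combination $t_0x^B+t_1(p,h^2a,0)+t_2x^\circ$ with $x^B\in B$ and $p\in K$. Put $t=t_0+t_1$. Then $\|x-x^\circ\|\le2h^2t$ and $\|v\|\le3t$. It suffices to show that $V:=\langle F_\chi(x),x-x^\circ\rangle\ge\delta^2\lambda t/2$. We have

$$\begin{aligned}V&=\langle g_\lambda(v),v\rangle+\frac\lambda h\big(h^2-1-w-\langle y,a\rangle\big)+\frac\psi h\big(h^2-\langle z,b\rangle\big)\\&\ge\langle g_\lambda(v),v\rangle+\frac\lambda h\big((h^2-7)t_0-2t_1\big)+\frac\psi h(h^2t-3t_0)\\&\ge\langle g_\lambda(v),v\rangle-\frac{2\lambda t}h+\frac h2\lambda t(t_0+\psi).\end{aligned}\tag{20}$$

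If $t_0+\psi\ge34/h$, Lemma 10(2) gives $V\ge(-15-1+17)\lambda t$, as required.

Suppose that $t_0+\psi<34/h$. From $\psi\ge\varphi_b(z)\ge t_2h^2/2-6t_0$ we get $t_2\le1/h$, and hence $1-t_1\le35/h$. Consequently $\varphi_a(y)\ge t_1h^2/2-6\ge h$, so $\lambda=1$. Also $\|v-p\|\le5(1-t_1)\le175/h$.

By Lemmas 9 and 10, the function $\langle g_1(v),v\rangle-\|u-\Theta(u)\|^2$ vanishes on $K$ and is $30$-Lipschitz on $\{\|v\|\le3\}$. Moreover, $\|u-\Theta(u)\|\ge\delta-\psi$. So (20) yields

$$V\ge\Big(\delta-\frac{34}h\Big)^2-\frac{5250}h-\frac2h\ge\delta^2-\frac{5320}h\ge\frac{\delta^2}2.\qquad\square$$

The next lemma gives the two ways in which a block conceals its solution.

**Lemma 12.** *The sets in (15) have the following properties.*

(1) *If $d=(d_v,d_y,d_z)$ satisfies $\langle d_y,a\rangle\le2\tau\|d\|$ and $\langle d_z,b\rangle\le2\tau\|d\|$, then $\langle d,\cdot\rangle$ has the same maximum on $D_{a,b}$ as on $B$. In particular, $\Pi_{D_{a,b}}(d)=\Pi_B(d)$.*

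(2) *If $x\in X$ has $\psi=0$, then for all $\chi\ge0$ and $\nu\ge1$,*

$$\Pi_{D_{a,b}}(x-\nu F_\chi(x))=\Pi_{D_a}(x-\nu F_\chi(x)).\tag{21}$$

*Proof.* In (1), the value at $(p,h^2a,0)$ with $p\in K$ is at most $(\sqrt2+2h^{-2})\|d\|$. The value at $x^\circ$ is at most $4h^{-2}\|d\|$. Both are at most $3\|d\|$.

For (2), put $x^+=x-\nu F_\chi(x)=(v^+,y^+,z)$, $\bar x=\Pi_{D_a}(x^+)$ and $d=x^+-\bar x$. We must show that $\langle d,x^\circ\rangle\le\langle d,\bar x\rangle$, and we may assume $d\ne0$. Write $\bar x=(1-t)x^B+t(p',h^2a,0)$ with $t\in[0,1]$, $x^B\in B$ and $p'\in K$. Since $\bar x$ maximizes $\langle d,\cdot\rangle$ on $D_a$, we can take $x^B=3d/\|d\|$. Thus

$$x^+=t(p',h^2a,0)+\vartheta d\quad\text{for some }\vartheta>0.\tag{22}$$

In particular $z=\vartheta d_z$, so $\varphi_b(z)=0$ gives $\langle d_z,b\rangle\le\tau\|d\|$. Therefore

$$\langle d,x^\circ\rangle\le(h^2-1)\langle d_y,a\rangle+h^{-2}\|d\|.\tag{23}$$

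If $\langle d_y,a\rangle\le h^{-2}\|d\|$, the right side is at most $3\|d\|\le\langle d,\bar x\rangle$, and we are done.

Suppose that $\langle d_y,a\rangle>h^{-2}\|d\|$. Then (23) gives $\langle d,x^\circ\rangle\le h^2\langle d_y,a\rangle$, and (22) gives $\varphi_a(y^+)\ge th^2/2$. We claim that

$$2t\le2\lambda+\nu\lambda/h.\tag{24}$$

This is clear if $\lambda=1$. If $\lambda<1$, then $\varphi_a(y)\le\lambda h$. As $y^+=y+\nu\lambda a/h$, we obtain $th^2/2\le\lambda h+2\nu\lambda/h$, which implies (24).

Take $p\in K$ from Lemma 10(3). We have $v^+=v-\nu g_\lambda(v)+\nu\lambda e_w/h$ and $\langle p',p\rangle\le2$. So

$$\vartheta\langle d_v,p\rangle=\langle v^+,p\rangle-t\langle p',p\rangle\ge2\lambda+\nu\lambda/h-2t\ge0.$$

It follows that $\langle d,x^\circ\rangle\le\langle d,(p,h^2a,0)\rangle\le\langle d,\bar x\rangle$. $\square$

Finally we link the blocks. Take integers $J,P\ge1$ and unit vectors $a_j,b_j$ for $j\le J$, and put $s_j=e^{-j/P}$. Let $F^j_\chi$ and $x_j^\circ$ be the objects above for $(a_j,b_j)$, with the same $\Theta$ in all blocks. Write the points of $X^J$ as $x=(s_1x_1,\dots,s_Jx_J)$, where $x_j=(v_j,y_j,z_j)$. Define

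$$C=\prod_{j\le J}s_jD_{a_j,b_j},\quad f(x)=\big(s_jF^j_{\chi_j}(x_j)\big)_{j\le J},\quad\chi_1=h,\quad\chi_{j+1}=\varphi_{b_j}(z_j).\tag{25}$$

**Lemma 13.** *Let $c_1=1+3/\kappa$. For all unit vectors $a_j,b_j,\zeta_i$, problem (25) belongs to $\mathcal P(13c_1\sqrt P)$, and its only solution is $x^*=(s_jx_j^\circ)_{j\le J}$.*

*Proof.* Since $s_{j+1}\le s_j$, inequality (18) shows that $f$ is Lipschitz with constant $\frac{1+\ell}2+\frac{28}h\le\ell$. By Lemma 11, $\langle f(x),x-x^*\rangle\ge0$ on $C$. Letting $x$ tend to $x^*$ along segments shows that $x^*\in\mathrm{SOL}$.

Fix any $x$, and write $r_1(x)=(s_j\rho_j)_{j\le J}$. Let $i$ be the first index with $\|x_i-x_i^\circ\|>h^2/8$, or $i=J$ if there is none. For $j<i$ we have $\varphi_{b_j}(z_j)\ge h^2/4\ge h$. Hence $\chi_j\ge h$ for all $j\le i$. Lemmas 3 and 11, applied with $\chi_j$ held fixed, give

$$\|x_j-x_j^\circ\|\le c_1\|\rho_j\|,\quad j\le i.$$

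For $j>i$, the point $x_j-\rho_j$ lies in $D_{a_j,b_j}$, so

$$\|x_j-x_j^\circ\|\le\|\rho_j\|+2h^2\le c_1\|\rho_j\|+16c_1\|\rho_i\|.$$

Because $\sum_{j>i}s_j^2\le Ps_i^2/2$, we conclude that

$$\|x-x^*\|\le c_1\big(1+16\sqrt{P/2}\big)\|r_1(x)\|\le13c_1\sqrt P\,\|r_1(x)\|.$$

This proves uniqueness and (3), and hence also (2). $\square$

## 5. The Lower Bound and Complexity Analysis

We choose the hidden vectors at random and expose them in order. This technique is standard for randomized lower bounds; see Carmon et al. [20].

**Lemma 14.** *Let $N\ge1$, $0\le k<J$, $T=2N$ and $m\ge2\tau^{-2}\log(52J^2N^2)$. Choose all $a_j,b_j,\zeta_i$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Run a deterministic algorithm on (25) from $x^0=0$, with at most $N$ residual queries and $k$ second projections. With probability at least $3/4$, its output satisfies*

$$\langle\hat z_i,b_i\rangle\le\tau\|\hat z_i\|\quad\text{for all }i>k.\tag{26}$$

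*Proof.* We run the algorithm against a simulated oracle, stopping it with output $0$ if it would exceed its budget. Before each query, let $q$ be twice the number of earlier residual queries, and let $j-1$ be the number of earlier second projections. The *exposed* vectors are

$$\zeta_1,\dots,\zeta_q,\qquad a_1,\dots,a_j,\qquad b_1,\dots,b_{j-1}.$$

All earlier simulated answers will depend only on these vectors. So, conditionally on them, the other vectors remain independent and uniform.

To *test* a vector $\xi$, determined by the exposed vectors, against an unexposed vector $\zeta$ means to check that $\langle\xi,\zeta\rangle\le\tau\|\xi\|$. By Hoeffding's inequality, a test fails with probability at most $e^{-m\tau^2/2}$. The outcomes of tests do not affect the simulation. Let $\mathcal E$ be the event that all tests below succeed and that $|\langle\zeta_i,\zeta_{i'}\rangle|\le\tau$ for $i\ne i'$. We show that on $\mathcal E$ every simulated answer is the true one.

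*A residual query $(x,\nu)$.* Test each $y_i$ against $a_i$, and each $z_i$ against $b_i$, whenever the latter vector is unexposed. Replace the corresponding values $\varphi_{a_i}(y_i)$ and $\varphi_{b_i}(z_i)$ by $0$. This determines $\lambda$ and $\bar u$ in every block. Test the $\xi$-parts of the $2J$ points $u_i,\bar u_i$ against all unexposed $\zeta$'s.

Now expose $\zeta_{q+1}$ and $\zeta_{q+2}$. Compute $f(x)$ with $\Theta_q$ in place of $\Theta$, omitting the second term of $\psi$ in (16). Compute the residual with $C$ replaced by

$$\prod_{i<j}s_iD_{a_i,b_i}\times s_jD_{a_j}\times\prod_{i>j}s_iB.$$

In this calculation $\psi=0$ in blocks $i\ge j$, and $\lambda=0$ in blocks $i>j$. So the answer uses only exposed vectors.

On $\mathcal E$, the value of $f$ is correct by Lemma 9(2). The projection is trivially correct in blocks $i<j$, and it is correct in block $j$ by Lemma 12(2). In a block $i>j$, the point being projected has $y_i,z_i$ as its last two components, so Lemma 12(1) applies.

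*A second projection $(x,H)$.* Expose $b_j$, and answer with $C$ replaced by

$$C'=\prod_{i\le j}s_iD_{a_i,b_i}\times\prod_{i>j}s_iB\subset C.$$

For $t=1,2,\dots$, let $p^t$ minimize over $C'$ the differentiable convex function

$$\Psi_t(p)=\|p-x\|^2+t\operatorname{dist}^2(p,H).$$

Then $p^t$ maximizes $\langle d^t,\cdot\rangle$ on $C'$, where $d^t=-\nabla\Psi_t(p^t)$. Using only the exposed vectors, choose a subsequence along which every normalized block $d_i^t/\|d_i^t\|$ converges, with $0/0$ read as $0$. For $i>j$, test the $y$-part of the limit against $a_i$ and its $z$-part against $b_i$. Then expose $a_{j+1}$.

On $\mathcal E$, Lemma 12(1) applies to $d_i^t$ for all $i>j$ and all large $t$ in the subsequence. Hence $p^t$ maximizes $\langle d^t,\cdot\rangle$ on $C$, and so it minimizes $\Psi_t$ on $C$. If $C\cap H=\emptyset$, then also $C'\cap H=\emptyset$. Otherwise let $p^*=\Pi_{C\cap H}(x)$, so that $\Psi_t(p^t)\le\|p^*-x\|^2$. Any cluster point of these $p^t$ lies in $C'\cap H$ and is no farther from $x$ than $p^*$. It therefore equals $p^*$, and $\Pi_{C'\cap H}(x)=p^*$.

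*The output.* For $i>k$, the vector $b_i$ is still unexposed. Test $\hat z_i$ against it.

By induction on the queries, the simulated and true runs coincide on $\mathcal E$, and (26) holds there. The number of one-sided inequalities defining $\mathcal E$ is at most

$$N(2J+2JT)+2Jk+J+T^2\le13J^2N^2.$$

The union bound gives $\Pr(\mathcal E)\ge3/4$. $\square$

**Theorem 15.** *Let $\mu L>1$. There is a constant $A\ge2$, depending only on $\mu L$, with the following property. Let $c\ge A$, and let $k\ge0$, $N\ge1$ and $n$ be integers with*

$$n\ge A(k+c^2)\log\big((k+c^2)N\big).\tag{27}$$

*Consider any randomized algorithm that makes at most $N$ residual queries and $k$ second projections. There is a problem of $\mathcal P(c)$ in $\mathbb R^n$, with compact $C$, starting point $x^0=0$ and unique solution $x^*\ne0$, on which with probability at least $3/4$*

$$\|\hat x-x^*\|\ge\tfrac12\exp(-Ak/c^2)\,\|x^0-x^*\|.\tag{28}$$

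*Proof.* Let $\mu=1$, and take $A\ge338c_1^2$. Put $P=\lfloor(c/(13c_1))^2\rfloor$ and $J=k+P$. Then $c^2/A\le P\le c^2$, and problem (25) belongs to $\mathcal P(c)$ by Lemma 13.

Take the least $m$ allowed by Lemma 14. If $A$ is large enough in terms of $\tau$, then (27) implies $J(3m+2)\le n$. In the remaining coordinates, let the feasible set be $\{0\}$ and the mapping be $0$. This preserves the class, and each query reduces to one query of the same kind in $X^J$.

Apply Lemma 14 for each value of the algorithm's random seed, and average. Some fixed choice of the vectors then gives (26) with probability at least $3/4$. On that event, for $i>k$,

$$\|\hat x_i-x_i^\circ\|^2\ge\|\hat z_i-h^2b_i\|^2\ge(1-\tau^2)h^4\ge\tfrac13\|x_i^\circ\|^2.$$

All the points $x_i^\circ$ have the same norm, so

$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac{\sum_{i>k}s_i^2}{3\sum_{i\ge1}s_i^2}\ge\frac{1-e^{-2}}3e^{-2k/P}\ge\frac14e^{-2Ak/c^2}.\qquad\square$$

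Say that an algorithm *attains accuracy $\varepsilon$* in dimension $n$ if, for every problem of $\mathcal P(c)$ in $\mathbb R^n$ and every $x^0\in C$, it gives $\operatorname{dist}(\hat x,\mathrm{SOL})\le\varepsilon\operatorname{dist}(x^0,\mathrm{SOL})$ with probability at least $1/2$.

**Corollary 16.** *Let $\mu L>1$, $c\ge A$ and $0<\varepsilon\le1/4$. Let $k^*$ be the least $k$ for which some algorithm attains accuracy $\varepsilon$ in every dimension $n$ with $k$ second projections and $e^{o(n)}$ residual queries. Then*

$$\frac{c^2}{2A}\log\frac1\varepsilon\le k^*\le\lceil16(c\mu L)^2\rceil\Big\lceil\log_2\frac1\varepsilon\Big\rceil.\tag{29}$$

*If an algorithm attains accuracy $\varepsilon$ in dimension $n$ with $N\ge1$ residual queries and no second projection, then $N>c^{-2}\exp(n/(Ac^2))$.*

*Proof.* For fixed $k$ and $N=e^{o(n)}$, condition (27) holds for large $n$. Then (28) forces $\frac12e^{-Ak/c^2}\le\varepsilon$, which gives the lower bound. The upper bound follows by restarting Algorithm 5. For $k=0$, the relative error in (28) is at least $1/2$, so (27) must fail. $\square$

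**Remark 17.** The problems in Theorem 15 satisfy all hypotheses of [6, Theorem 13], with the identity as the nonexpansive mapping. Under those hypotheses, for $\mu L>1$ and $c\ge A$, no redesign of the cut (4) can have a dimension-free rate better than (28).

The theorem also settles the order for problems without an error bound. Taking $c=A\sqrt{k+1}$ in (3) and (28) gives

$$\|r_\mu(\hat x)\|\ge\frac{\|x^0-x^*\|}{6A\sqrt{k+1}}.$$

So, for $\mu L>1$ and in high dimension, the order in (9) is optimal in the number of second projections.

## 6. Conclusion

For Lipschitz variational inequalities with the Minty property and a global error bound, the need for a second projection begins exactly when $\mu$ exceeds $1/L$. Up to that value, residuals and values of $f$ give linear convergence. Beyond it, for large $c$ and in high dimension, $\Theta(c^2\log(1/\varepsilon))$ second projections are needed, however subexponentially many such values are combined.

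Two questions remain. The constants in (29) do not match in their dependence on $\mu L$. Also, Theorem 8 rules out the lower bound for monotone mappings, and we do not know whether it holds for pseudomonotone ones.
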